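# The Limits of Designing Information for Decision-Makers in Multi-Agent Maximum Coverage Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who observes the random resource values of a multi-agent maximum coverage problem can raise or lower equilibrium welfare by what it announces. Ferguson, Paccagnan, and Marden bounded this value-of-informing and left open how to compute a good signaling policy. We show that, unless P = NP, trivial policies already have the best worst-case guarantees attainable in polynomial time. We consider public signals, pure equilibria, correlated values, arbitrary action sets, and any fixed nonnegative utility rule that rewards covering a resource alone. With any number of signals, the best approximation ratio is exactly the rule's price-of-anarchy for the worst-case equilibrium and exactly its price-of-stability for the best-case equilibrium. Full revelation attains both. With at most $m$ signals, the best ratio for the worst-case equilibrium is exactly the reciprocal of the largest value-of-informing of $m$ signals. Revealing nothing attains it. The first result extends to atomic congestion games, where the thresholds for affine latencies are $5/2$ and $1+1/\sqrt3$.

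## I. Introduction

The operator of a distributed system has two ways to influence its agents: it can choose their local objectives, and it can choose what they know. For maximum coverage problems, the first has been studied through the price-of-anarchy and the price-of-stability of a utility rule [2], [3]. Ferguson, Paccagnan, and Marden [1] took up the second. They defined the *value-of-informing* as the ratio of equilibrium welfare with and without a public signal, bounded it from both sides, and showed that truthful information can halve the welfare of the worst equilibrium. They closed by asking for methods that compute welfare-optimal signaling policies.

Their bounds already give two such methods. Because information can do only limited harm, revealing everything is approximately optimal. Because a few signals can do only limited good, revealing nothing is approximately optimal when messages are scarce. In this work, we ask how far these guarantees can be improved by an operator who examines the instance and selects what to reveal. We find that, unless P = NP, *no polynomial-time algorithm improves the first guarantee for either the best or the worst equilibrium, or the second for the worst equilibrium*. This holds for every nonnegative utility rule, provided values may be correlated and actions may contain several resources.

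The design problem belongs to algorithmic Bayesian persuasion [4]. The closest result is due to Bhaskar, Cheng, Ko, and Swamy [5]. They observed that full revelation achieves the price-of-anarchy in nonatomic routing, and proved that the resulting factor $4/3$ is optimal for affine latencies. Nachbar and Xu [6] bounded the power of signaling by the price-of-anarchy more generally. For atomic games, where equilibria need not be unique, Zhou, Nguyen, and Xu [7] ruled out a fully polynomial approximation scheme in singleton congestion games under any equilibrium selection. Strong inapproximability is known for other sender objectives, both with many receivers [8] and with few signals [9]. Choosing a few allocations to serve many states is studied as segmentation [10] and as portfolio optimization [11]. We are not aware of an earlier exact threshold for public signaling in coverage games or in general atomic congestion games.

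Our reductions take *any* game with inefficient equilibria, or *any* instance with a large value-of-informing, and turn it into a hardness result with the same ratio. They therefore apply to all utility rules at once, including those whose efficiency is unknown. We borrow the partition systems of Feige [12], correlated sampling [13] as used for projection games by Dinur and Steurer [14], and the device in [1, Prop. 1] of hiding value in one of many resources.

## II. Problem Formulation

### A. Maximum Coverage Games

A structure $G=(N,\mathcal R,\mathcal A)$ consists of agents $N=\{1,\dots,n\}$, resources $\mathcal R$, and action sets $\mathcal A_i\subseteq 2^{\mathcal R}$. Given values $v\in\mathbb R_{\ge0}^{\mathcal R}$, the welfare and utilities of an allocation $a$ are

$$W(a;v)=\sum_{r\in\cup_i a_i}v_r,\qquad U_i(a;v)=\sum_{r\in a_i}v_r f(|a|_r),$$

where $|a|_r$ counts the agents covering $r$. Throughout, a *utility rule* is a fixed function $f:\{1,2,\dots\}\to\mathbb R_{\ge0}$, normalized so that $f(1)=1$. It need not be monotone.

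A game $H=(G,v)$ is a congestion game, so it has a pure Nash equilibrium [15]. All equilibria below are pure. Write $w^-(H)$, $w^+(H)$, and $W^\star(H)$ for the welfare of the worst equilibrium, the best equilibrium, and the optimum. The price-of-anarchy and price-of-stability of the rule are

$$\rho(f)=\inf_H\frac{w^-(H)}{W^\star(H)},\qquad \psi(f)=\inf_H\frac{w^+(H)}{W^\star(H)},$$

over all games with $W^\star(H)>0$.

### B. Uncertainty and Information Signaling

Now let $v$ be drawn from a finitely supported prior $\mu_0$. A policy $\Pi$ publicly sends one of finitely many signals $\pi$, with a probability $p(\pi\mid v)$ that depends on the state. The deterministic policies are the *partitions* of the support considered in [1].

A Bayes-Nash equilibrium selects, for each signal, an equilibrium of the game with posterior mean values [1, Lemma 1]. The worst and best expected equilibrium welfare are thus

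$$\overline W^{\pm}(\Pi)=\sum_\pi \Pr[\pi]\,w^\pm\big(G,\mathbb E[v\mid\pi]\big).$$

The value-of-informing is $\mathrm{VoI}^\pm=\overline W^\pm(\Pi)/w^\pm(G,\mathbb E[v])$. Let $\Gamma_m(f)$ be the supremum of $\mathrm{VoI}^-$ over all instances and all policies with at most $m$ signals. Allowing randomization does not change this supremum, since the posterior means can themselves be taken as the states.

### C. The Design Problem

The input lists the action sets, the states, and their probabilities, with rational entries. The *pessimistic* problem is to maximize $\overline W^-(\Pi)$, and the *optimistic* problem is to maximize $\overline W^+(\Pi)$. An $\alpha$-approximation is a deterministic algorithm whose output policy, given with rational probabilities, always achieves at least $\alpha$ times the optimum. Our lower bounds hold even if the algorithm may output randomized policies and competes only against partitions.

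## III. Main Results

In Section III-A, we determine the approximability of both problems when the number of signals is unrestricted. In Section III-B, we treat the pessimistic problem with at most $m$ signals. In Section III-C, we carry the first result over to cost minimization.

### A. Policies with Any Number of Signals

Let $B=\mathbb E[W^\star(G,v)]$ be the first-best welfare.

**Theorem 1.** *Fix a utility rule $f$, and let $(\overline W,\alpha)$ be either $(\overline W^-,\rho(f))$ or $(\overline W^+,\psi(f))$.*

*(a) Full revelation is an $\alpha$-approximation for maximizing $\overline W$.*

*(b) For every $0<\varepsilon<1-\alpha$, it is NP-hard to distinguish the following cases:*

- *some partition yields expected welfare $B$ in every Bayes-Nash equilibrium;*
- *every policy satisfies $\overline W(\Pi)\le(\alpha+\varepsilon)B$.*

*(c) Unless P = NP, no polynomial-time algorithm achieves a constant ratio greater than $\alpha$.*

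We discuss the statement before proving it. The known efficiency guarantees [2], [3], [16] give the following thresholds. Gairing's rule is taken in its many-agent limit.

| Utility rule | Pessimistic | Optimistic |
|---|---|---|
| Marginal contribution, $f(j)=\mathbf 1\{j=1\}$ | $1/2$ | $1$ |
| Equal shares, $f(j)=1/j$ | $1/2$ | $1/2$ |
| Gairing, $f(j)=\frac{(j-1)!}{e-1}\sum_{i\ge j}\frac1{i!}$ | $1-1/e$ | $1-1/e$ |

In the optimistic version of (b), both cases constrain *every* equilibrium. The barrier $\psi(f)$ is therefore equilibrium-oblivious in the sense of [7]. For the last two rules, the threshold is the same however equilibria are selected. Moreover, the hard instances are disjoint unions of games of bounded size, so the difficulty does not come from searching for equilibria or optimal allocations.

The proof attaches to each action of an inefficient game a *key*, which is a set of states in which the action works. Every action may use small keys, and optimal actions may also use certain large keys. A good signal must make a large key likely while leaving all small keys unlikely. We first construct a prior for which such signals are hard to find.

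**A hard prior.** A Label Cover instance is a biregular bipartite graph on $S\cup T$, with alphabets $\Sigma_S,\Sigma_T$ and a map $\phi_{su}:\Sigma_S\to\Sigma_T$ for each edge $su$. A labeling $\ell$ satisfies $su$ if $\phi_{su}(\ell_s)=\ell_u$. The *value* is the largest fraction of edges that one labeling satisfies. We use the following standard result [12], [17], [18]:

> For every $\delta>0$, it is NP-hard to distinguish value $1$ from value at most $\delta$, on instances whose degrees and alphabet sizes are constants depending only on $\delta$.

Call the vertices of $S$ *sites*. Write $\partial$ for neighborhoods and $t$ for the degree of the vertices in $T$. Fix an integer $q\ge2$. The state $\omega=(u,x)$ is uniform on $\Omega=T\times[q]^{\Sigma_T}$. Site $s$ is concerned with the states $\Omega_s=\partial s\times[q]^{\Sigma_T}$. Its *label keys* are the sets

$$K_{\ell,c}=\{(u,x)\in\Omega_s:\ x(\phi_{su}(\ell))=c\},\qquad \ell\in\Sigma_S,\ c\in[q].$$

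For each $\ell$, these split $\Omega_s$ into $q$ equal parts.

Given a policy, draw $\omega=(u,x)$, then a signal $\pi$, and then a uniform site $s\in\partial u$. By biregularity, $\omega$ is uniform on $\Omega_s$ given $s$. Let $p_s(\pi)$ be the average of $p(\pi\mid\omega)$ over $\Omega_s$, and let $\nu_{s,\pi}$ be the law of $\omega$ given $(s,\pi)$.

For a distribution $\nu$ on $\Omega_s$, write $\lambda(\omega)=|\Omega_s|\,\nu(\omega)$ for its density. When $\nu=\nu_{s,\pi}$, the density is $p(\pi\mid\omega)/p_s(\pi)$. For $\Lambda\ge1$, define

$$D_\Lambda(\nu)=\max_{\ell,c}\ \nu\big(K_{\ell,c}\cap\{\lambda\le\Lambda\}\big),\qquad D_\Lambda(\Pi)=\mathbb E\big[D_\Lambda(\nu_{s,\pi})\big].$$

For rational $\Lambda$, the number $D_\Lambda(\Pi)$ can be computed exactly from $\Pi$ in polynomial time.

**Lemma 1.** *(i) If the value is $1$, there is a partition with $q$ cells for which every $\nu_{s,\pi}$ is uniform on a label key.*

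*(ii) For all $q,\Lambda$ and $\zeta>0$, there is $\delta>0$ such that, if the value is at most $\delta$, every policy satisfies $D_\Lambda(\Pi)\le 1/q+\zeta$.*

*Proof.* For (i), take a satisfying labeling and announce $c=x(\ell_u)$. This cell meets $\Omega_s$ in $K_{\ell_s,c}$.

For (ii), let $(\ell_{s\pi},c_{s\pi})$ attain $D_\Lambda(\nu_{s,\pi})$, chosen arbitrarily if $p_s(\pi)=0$. Given $(u,x,\pi)$, say that $s\in\partial u$ *succeeds* if

$$x(\phi_{su}(\ell_{s\pi}))=c_{s\pi}\quad\text{and}\quad p(\pi\mid u,x)\le\Lambda p_s(\pi).$$

Then $D_\Lambda(\Pi)$ is the probability that a uniform neighbor of $u$ succeeds. Draw $k$ independent uniform neighbors $s_1,\dots,s_k$. By Jensen's inequality, all of them succeed with probability at least $D_\Lambda(\Pi)^k$. On that event, $p(\pi\mid u,x)\le\Lambda\min_jp_{s_j}(\pi)$. Hence, with $y_j=\phi_{s_ju}(\ell_{s_j\pi})$,

$$D_\Lambda(\Pi)^k\le\Lambda\,\mathbb E_{u,s_1,\dots,s_k}\sum_\pi\min_jp_{s_j}(\pi)\,\Pr_x\big[x(y_j)=c_{s_j\pi}\ \forall j\big],$$

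where $x$ is uniform in the last factor. That factor equals $q^{-k}$ when the $y_j$ are distinct. A union bound over pairs gives

$$D_\Lambda(\Pi)^k\le\Lambda\Big(q^{-k}+\tbinom k2Z\Big),\tag{1}$$

where, for independent uniform $s,s'\in\partial u$,

$$Z=\mathbb E_{u,s,s'}\sum_\pi\min\{p_s(\pi),p_{s'}(\pi)\}\,\mathbf 1\{\phi_{su}(\ell_{s\pi})=\phi_{s'u}(\ell_{s'\pi})\}.$$

We bound $Z$ by correlated sampling. Draw one infinite sequence of independent pairs $(\pi,z)$, with $\pi$ a uniform signal and $z$ uniform on $[0,1]$. Each site $s$ lets $\pi_s$ be the signal of the first pair with $z\le p_s(\pi)$. Considering the first pair accepted by either $s$ or $s'$ shows that

$$\Pr[\pi_s=\pi_{s'}=\pi]\ge\frac{\min\{p_s(\pi),p_{s'}(\pi)\}}{\sum_{\pi'}\max\{p_s(\pi'),p_{s'}(\pi')\}}\ge\frac12\min\{p_s(\pi),p_{s'}(\pi)\}.$$

Label each site $s$ by $\ell_{s\pi_s}$. Label each $u$ by the projection of the label of a uniform neighbor. In expectation this satisfies at least a fraction $Z/2$ of the edges, so $Z\le2\delta$.

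Choose $k$ with $(2\Lambda)^{1/k}\le1+\zeta$, and set $\delta=q^{-k}/k^2$. Then (1) gives $D_\Lambda(\Pi)\le(1+\zeta)/q$. ∎

**Keyed games.** Call a game *anchored* if each agent has a resource of positive value that lies in all of its own actions and in no other agent's actions.

**Lemma 2.** *For every $\varepsilon>0$, there is an anchored game $H$ with rational values and $w^+(H)\le(\psi(f)+\varepsilon)W^\star(H)$. There is also an anchored game $H$ with rational values and a strict equilibrium $b$ such that $W(b)\le(\rho(f)+\varepsilon)W^\star(H)$.*

*Proof.* Start from a game within $\varepsilon/2$ of the relevant infimum. Adding anchors of small value preserves the equilibria and changes welfare only slightly. For the second claim, also add a private resource of small value to each agent's action in the worst equilibrium, which makes that equilibrium strict. Finally, a sufficiently small perturbation of the values preserves strict equilibria and creates no new equilibria, since both properties rest on finitely many strict inequalities. The values can thus be made rational. ∎

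Let $H$ be an anchored game with $n$ agents. Scale it so that its total value times $\max_{j\le n}f(j)$ is at most $1$. Let $\eta$ be the smallest anchor value. Let $\Delta$ be the smallest nonzero absolute change in an agent's utility under a unilateral deviation, with $\Delta=1$ if there is none. Then $\eta,\Delta\in(0,1]$.

A *keyed copy* of $H$ over a finite set $\Omega'$ has resources $\mathcal R\times\Omega'$. Its actions have the form $A\times K$, where $A\in\mathcal A_i$ is the *base action* and $K\subseteq\Omega'$ is one of the keys allowed for $A$. Under a belief $\nu$ on $\Omega'$, resource $(r,\omega)$ has value $v_r\nu(\omega)$.

Say that an agent is *present* at $\omega$ if its key contains $\omega$. Let $u_i(A,\omega)$ be the utility in $H$ of playing $A$ against the other agents present at $\omega$. Agent $i$'s utility in the keyed copy is

$$\widetilde U_i(A\times K)=\sum_{\omega\in K}\nu(\omega)\,u_i(A,\omega),\qquad \eta\le u_i(A,\omega)\le1.\tag{2}$$

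Likewise, welfare is the $\nu$-average of the welfare in $H$ of the agents present, which is at most $1$.

To build an instance, place keyed copies over $\Omega_s$ at every site $s$, with disjoint agents and resources. In state $\omega$, a resource $(r,\omega')$ has value $v_r$ if $\omega'=\omega$, and $0$ otherwise. Distinct states then have distinct value vectors.

After signal $\pi$, a copy at $s$ has the values given by $\nu_{s,\pi}$, multiplied by $\Pr[\omega\in\Omega_s\mid\pi]$. Positive scaling preserves equilibria, and the copies do not interact. Also, $\Pr[\pi,\ \omega\in\Omega_s]$ is $t$ times the probability of drawing $(s,\pi)$. Therefore

$$\overline W^\pm(\Pi)=t\,\mathbb E\Big[\sum_{\text{copies }\widetilde H\text{ at }s}w^\pm(\widetilde H,\nu_{s,\pi})\Big].\tag{3}$$

Fix an optimal allocation $o$ of $H$. For $\tau\in(0,1)$, call $K\subseteq\Omega_s$ *small* if $|K|\le\tau|\Omega_s|$. Let $H_\tau$ be the keyed copy in which every action may use every small key, and each $o_i$ may also use every label key.

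**Lemma 3.** *(i) If $q\tau<\eta$ and $\nu$ is uniform on a label key, every equilibrium of $H_\tau$ has welfare $W^\star(H)$.*

*(ii) For any $\nu$, let $X=\{\lambda>1/\tau\}$, and let $\xi$ be the maximum of $\nu(K\setminus X)$ over all small keys and label keys. With $C=4n/(\eta\Delta)$,*

$$w^+(H_\tau,\nu)\le w^+(H)+C\xi.$$

*If $b$ is a strict equilibrium of $H$, then also $w^-(H_\tau,\nu)\le W(b)+C\xi$.*

*Proof.* For (i), let $\nu$ be uniform on $K^*$. By (2), the action $o_i\times K^*$ earns at least $\eta$, whereas a small key earns at most $q\tau<\eta$. Any other label key has the same size as $K^*$, so it misses part of $K^*$ and earns strictly less. Thus $o_i\times K^*$ is strictly dominant.

For (ii), note that $X$ is small because $\nu(X)\le1$. Consider any profile $(a_i\times K_i)_i$ in which no agent gains by changing only its key to $X$. By (2),

$$\eta\,\nu(X\setminus K_i)\le\nu(K_i\setminus X)\le\xi.$$

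Put $Y=X\cap\bigcap_iK_i$ and $\kappa=2n\xi/\eta$. Then $\nu(X\setminus Y)\le n\xi/\eta$. Hence any union of at most $n$ keys has mass at most $n\xi+n\xi/\eta\le\kappa$ outside $Y$. All agents are present on $Y$. It follows that the profile has welfare at most $\nu(Y)W(a)+\kappa$, and that every available action satisfies

$$\widetilde U_i(A\times K)\le\nu(Y)\,U_i(A,a_{-i})+\kappa.\tag{4}$$

If $K\supseteq Y$, we also have

$$\widetilde U_i(A\times K)\ge\nu(Y)\,U_i(A,a_{-i}).\tag{5}$$

*Best-case equilibrium.* Apply these observations to any equilibrium of $H_\tau$. If $a$ is an equilibrium of $H$, the welfare is at most $w^+(H)+\kappa$. Otherwise, some agent $i$ gains at least $\Delta$ in $H$ by switching to some action $A$. Since $A\times X$ is not a profitable deviation in $H_\tau$, (4) and (5) give $\nu(Y)\Delta\le\kappa$. The welfare is then at most $\kappa/\Delta+\kappa\le C\xi$.

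*Worst-case equilibrium.* Restrict each agent $i$ to the base action $b_i$. The restricted game is a congestion game, so it has an equilibrium $(b_i\times K_i)_i$, to which the observations apply. If $\nu(Y)\Delta\ge\kappa$, then for every $A\ne b_i$ and every allowed $K$,

$$\widetilde U_i(A\times K)\le\nu(Y)\big(U_i(b)-\Delta\big)+\kappa\le\widetilde U_i(b_i\times K_i).$$

The profile is therefore an equilibrium of $H_\tau$, with welfare at most $W(b)+\kappa$. If instead $\nu(Y)\Delta<\kappa$, then every profile of $H_\tau$ has welfare at most $\nu(Y)+\kappa\le C\xi$. ∎

A signal can make $\xi$ large by concentrating on a set somewhat bigger than a small key. We use many values of $\tau$, so that no signal can do this in more than a few copies.

*Proof of Theorem 1.* No policy gives more than $B$, and full revelation gives at least $\alpha B$. This proves (a).

*Construction.* Take the game $H$ of Lemma 2 for the chosen perspective, with error $\varepsilon/2$. Choose an integer $q\ge2$ with $4C/(qW^\star(H))\le\varepsilon/2$, and set

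$$\theta=\frac{\eta}{2q},\qquad\Lambda=\theta^{-q}.$$

Take $\delta$ from Lemma 1 with $\zeta=1/q$. Given a Label Cover instance for this $\delta$, place the $q$ copies $H_\theta,H_{\theta^2},\dots,H_{\theta^q}$ at every site. Each copy has constant size, so the construction takes polynomial time.

Every state lies in $\Omega_s$ for exactly $t$ sites, and at each of them it lies in some label key. Hence $B=tq\,W^\star(H)$.

*Value $1$.* Use the partition of Lemma 1(i). Since $q\theta^j<\eta$ for all $j\ge1$, Lemma 3(i) and (3) show that every Bayes-Nash equilibrium has welfare $B$.

*Value at most $\delta$.* Fix a belief $\nu$, and let $X_j,\xi_j$ be the quantities of Lemma 3 for $\tau=\theta^j$. A label key has mass at most $D_\Lambda(\nu)$ outside $X_j$. A small key has at most $\theta^j|\Omega_s|$ elements, so its part with density at most $\theta^{-(j-1)}$ has mass at most $\theta$. Consequently,

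$$\xi_j\le D_\Lambda(\nu)+\theta+\nu\big(\theta^{-(j-1)}<\lambda\le\theta^{-j}\big).$$

The last events are disjoint for different $j$, and $\theta\le1/q$. Therefore

$$\frac1q\sum_{j=1}^q\xi_j\le D_\Lambda(\nu)+\frac2q.\tag{6}$$

Combining (3), (6), and Lemma 3(ii), every policy satisfies

$$\frac{\overline W(\Pi)}{B}\le\alpha+\frac\varepsilon2+\frac{C}{W^\star(H)}\Big(D_\Lambda(\Pi)+\frac2q\Big).\tag{7}$$

Lemma 1(ii) gives $D_\Lambda(\Pi)\le2/q$, so the right side is at most $\alpha+\varepsilon$. This proves (b).

*Algorithms.* Inequality (7) holds whatever the value of the Label Cover instance. Suppose an algorithm has ratio greater than $\alpha+\varepsilon$. When the value is $1$, its output must satisfy $D_\Lambda(\Pi)>2/q$ by (7). When the value is at most $\delta$, no policy does. Computing $D_\Lambda(\Pi)$ separates the two cases, which proves (c). ∎

The thresholds of Theorem 1 are also the worst possible values-of-informing. This was shown in [1] for the marginal contribution rule and for Gairing's rule. A single keyed copy shows it for every rule.

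**Proposition 1.** *For every utility rule, the infima over all instances and policies are $\inf\mathrm{VoI}^-=\rho(f)$ and $\inf\mathrm{VoI}^+=\psi(f)$.*

*Proof.* The lower bounds follow from [1, Thm. 2]. For the converse, take $H$ from Lemma 2 and key it over a set $\Omega'$ of more than $1/\eta$ equally likely states. Allow singleton keys for all actions, and also the key $\Omega'$ for each $o_i$. Without information, $o_i\times\Omega'$ is strictly dominant by (2). Under full revelation, every agent uses a key containing the realized state, so the equilibria are those of $H$. Thus $\mathrm{VoI}^\pm=w^\pm(H)/W^\star(H)$. ∎

### B. Policies with Few Signals

Full revelation is unavailable when the operator may use only $m$ signals. By definition, revealing nothing is then a $1/\Gamma_m(f)$-approximation for the pessimistic problem, where $1/\infty=0$. The single-agent example and Theorem 2 of [1] give $m\le\Gamma_m(f)\le m/\rho(f)$.

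**Theorem 2.** *Fix a utility rule $f$, integers $M\ge m\ge2$, and $1<\gamma<\Gamma_m(f)$. Given an instance and a number $L>0$, it is NP-hard to distinguish the following cases:*

- *some partition with $m$ cells satisfies $\overline W^-(\Pi)\ge\gamma L$;*
- *every policy with at most $M$ signals satisfies $\overline W^-(\Pi)\le L$.*

*Unless P = NP, no polynomial-time algorithm for the pessimistic $m$-signal problem achieves a constant ratio greater than $1/\Gamma_m(f)$, even if its output may use $M$ signals.*

Thus the best possible upper bound on the pessimistic value-of-informing is exactly the inapproximability factor of the design problem. Every example in which information is valuable yields instances in which that value cannot be found efficiently. The proof first turns such an example into a deterministic game.

**Lemma 4.** *There is an anchored game $H$ with rational values and an allocation $b$ such that*

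$$w^-(H)>\gamma W(b)\qquad\text{and}\qquad U_i(A,b_{-i})<m\,U_i(b)\quad\text{for all }i,\ A\in\mathcal A_i.$$

*Proof.* Take an instance $(G,\mu_0)$ and a policy $\Pi$ with signals $\pi_1,\dots,\pi_{m'}$, where $m'\le m$ and $\mathrm{VoI}^->\gamma$. Put $v^k=\Pr[\pi_k]\,\mathbb E[v\mid\pi_k]$ and $\bar v=\sum_kv^k$. Let $a$ be a worst equilibrium of $(G,\bar v)$.

Let $H$ have resources $\mathcal R\times[m']$, where $(r,k)$ has value $v_r^k$. An agent selects any one of its original actions $A^k$ in each layer $k$. The equilibria of $H$ are the tuples of equilibria of the layers, so $w^-(H)=\overline W^-(\Pi)$.

Let $b$ play $a$ in every layer. Then $W(b)=W(a;\bar v)$, which gives the first inequality. Since $f\ge0$ and $v^k\le\bar v$,

$$U_i(A,b_{-i})=\sum_kU_i(A^k,a_{-i};v^k)\le\sum_kU_i(A^k,a_{-i};\bar v)\le m\,U_i(a;\bar v)=m\,U_i(b).$$

Adding small anchors preserves the first inequality and makes the second strict, because $m\ge2$. A sufficiently small perturbation to rational values creates no equilibria, so it preserves both. ∎

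*Proof of Theorem 2.* Take $H$ and $b$ from Lemma 4, scaled as before. Choose rational $\sigma,\zeta\in(0,1)$ such that

$$\Big(\frac1m+\sigma\Big)U_i(A,b_{-i})\le U_i(b)\quad\text{for all }i,A,\qquad \gamma\Big(W(b)+\frac{2\zeta}\sigma\Big)\le w^-(H).$$

Use the hard prior with $q=m$, and take $\delta$ from Lemma 1 with $\Lambda=M/\zeta$. At each site, place one keyed copy $\widetilde H$ of $H$. Every action may use every label key, and each $b_i$ may also use the key $\Omega_s$. Set $L=t\,(W(b)+2\zeta/\sigma)$.

*Value $1$.* Use the partition of Lemma 1(i), so that each belief is uniform on a label key $K^*$. By (2), an agent whose key misses part of $K^*$ strictly gains by changing its key to $K^*$. In equilibrium, all agents are therefore present on all of $K^*$. Every action $A\times K^*$ is available, so the base actions form an equilibrium of $H$. By (3), $\overline W^-(\Pi)\ge t\,w^-(H)\ge\gamma L$.

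*Value at most $\delta$.* Let $h(\nu)$ be the largest mass of a label key. We have $h(\nu)\ge1/m$, because $m$ label keys partition $\Omega_s$. If $h(\nu)\le1/m+\sigma$, then $(b_i\times\Omega_s)_i$ is an equilibrium by the choice of $\sigma$. Otherwise, we use that welfare is at most $1$. In both cases,

$$w^-(\widetilde H,\nu)\le W(b)+\frac{h(\nu)-1/m}{\sigma}.$$

Moreover, $h(\nu)\le D_\Lambda(\nu)+\nu(\lambda>\Lambda)$. For a policy with at most $M$ signals,

$$\mathbb E[\lambda(\omega)\mid s]=\sum_{\pi:\,p_s(\pi)>0}\frac1{|\Omega_s|}\sum_{\omega\in\Omega_s}\frac{p(\pi\mid\omega)^2}{p_s(\pi)}\le M,$$

since $p(\pi\mid\omega)^2\le p(\pi\mid\omega)$. Markov's inequality gives $\Pr[\lambda(\omega)>\Lambda]\le\zeta$. By (3),

$$\overline W^-(\Pi)\le t\Big(W(b)+\frac{D_\Lambda(\Pi)-1/m+\zeta}{\sigma}\Big).\tag{8}$$

By Lemma 1(ii), this is at most $L$.

*Algorithms.* Suppose an algorithm has ratio $\beta>1/\Gamma_m(f)$, and choose $\gamma$ with $\beta\gamma>1$. When the value is $1$, its output has $\overline W^-(\Pi)>L$. Inequality (8) holds for every Label Cover instance, so $D_\Lambda(\Pi)>1/m+\zeta$. This is impossible when the value is at most $\delta$. ∎

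### C. Atomic Congestion Games

The hard prior also gives an atomic counterpart of the routing threshold in [5]. Let $\mathcal C$ be a class of positive latency functions that contains the constant function $1$. Agent $i$ pays $\sum_{r\in a_i}v_rc_r(|a|_r)$, where $c_r\in\mathcal C$ and the coefficients $v_r\ge0$ are random. Action sets are arbitrary and explicitly listed. The operator minimizes the expected sum of the agents' costs.

Let $\mathrm{PoA}(\mathcal C)$ and $\mathrm{PoS}(\mathcal C)$ be the suprema of the worst and best equilibrium cost divided by the optimal cost, over deterministic games with positive optimal cost.

**Theorem 3.** *Full revelation approximates optimal public signaling within $\mathrm{PoA}(\mathcal C)$ for the worst-case equilibrium, and within $\mathrm{PoS}(\mathcal C)$ for the best-case equilibrium. Unless P = NP, no polynomial-time algorithm achieves a smaller constant factor in either case.*

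For affine latencies, the two thresholds are $5/2$ [19], [20] and $1+1/\sqrt3$ [21], [22].

*Proof.* Every policy costs at least the expected state-by-state optimum, which gives the guarantees of full revelation, as in [5].

Fix $\beta\ge1$ below the relevant threshold. As in Lemma 2, take a game $H$ with rational coefficients, an optimum $o$ of cost $c^\star>0$, and a number $c^\circ>\beta c^\star$. In the optimistic case, $c^\circ$ is the cost of the best equilibrium. In the pessimistic case, it is the cost of a strict equilibrium. Strictness is obtained by adding a cheap private constant resource to all other actions. Scale $H$ so that each agent's cost is at most $1$, and define $\Delta$ as before.

Choose $q\ge2$ with $c^\circ(1-8/(q\Delta))>\beta c^\star$. Set $\theta=1/(3q)$ and $\Lambda=\theta^{-q}$, and take $\delta$ from Lemma 1 with $\zeta=1/q$.

At each site $s$, place one copy of $H$ for each $\tau=\theta,\dots,\theta^q$, with its coefficients multiplied by $\mathbf 1\{\omega\in\Omega_s\}$. Each base action must be paired with a key allowed for it in $H_\tau$. Using key $K$ now adds a private constant resource with coefficient $2\cdot\mathbf 1\{\omega\in\Omega_s\setminus K\}$. One unused resource per state keeps the states distinct. Under belief $\nu$, an agent pays its cost in $H$ plus the penalty $2(1-\nu(K))$. The decomposition (3) holds for costs.

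If the value is $1$, use the partition of Lemma 1(i). One label key then has no penalty, the other label keys have positive penalties, and small keys have penalties of at least $4/3$. Playing $o_i$ with the penalty-free key is strictly dominant, so the expected cost is $tq\,c^\star$.

Now take any belief, and define $X$ and $\xi$ as in Lemma 3. Every base action may use $X$, and no key has mass above $\nu(X)+\xi$. Hence the least penalties available to an agent's different base actions differ by at most $2\xi$. If $2\xi<\Delta$, every equilibrium of the copy projects to an equilibrium of $H$, and every strict equilibrium of $H$ extends to one of the copy. Penalties are nonnegative, so the selected equilibrium then costs at least $c^\circ$. For every $\xi$, it therefore costs at least $c^\circ(1-2\xi/\Delta)$.

By (6), every policy has expected cost at least

$$tq\,c^\circ\Big(1-\frac2\Delta\Big(D_\Lambda(\Pi)+\frac2q\Big)\Big).$$

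This exceeds $\beta\,tq\,c^\star$ whenever $D_\Lambda(\Pi)\le2/q$. A $\beta$-approximation must thus output a policy with $D_\Lambda(\Pi)>2/q$ when the value is $1$. By Lemma 1(ii), it cannot do so when the value is at most $\delta$. ∎

## IV. Conclusion and Future Work

We determined how far efficient information design can improve on the guarantees implied by the value-of-informing. Unless P = NP, (1) full revelation has the best possible ratio in both perspectives, and (2) revealing nothing has the best possible pessimistic ratio when the number of signals is fixed. In particular, signal design inherits the trade-off between the price-of-anarchy and the price-of-stability of utility rules.

We have not settled the optimistic problem with few signals for general rules. In the construction of Theorem 2, poorly informed agents may choose different keys and so create additional good equilibria. Our instances also rely on correlated values and on actions with many resources. Independent values and single-selection games may admit better algorithms.
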